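\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Remaining loads and matching rates in many-server queues with impatient customers and pool-dependent service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two results are proved for first-come first-served queues with several customer classes, several large pools of servers and an arbitrary compatibility graph. Arrivals form a renewal process, and the longest idle compatible server is used first. The service time distribution depends on the pool but not on the class, and has a density and a finite mean. Patience times have arbitrary class-dependent distributions, subject to a capacity condition if they can be infinite. The first result is a limit theorem for the long-run joint distribution of the least remaining loads of the pools, on the scale of one inter-arrival time, in underload, critical load and overload. The second is that, for continuous patience distributions, the matching rates converge to those of the infinite bipartite matching model. This proves a conjecture of Adan, Boon and Weiss for this class of service times. For Poisson arrivals the same formula covers bounded waiting times, with abandonment acting as an extra type of server.
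\end{abstract}

\section{Introduction}

In a call center an agent can usually answer only some kinds of calls, and callers who wait too long hang up. A standard way of running such a system is known as FCFS-ALIS. A server that becomes free takes the compatible customer who has waited longest, and an arriving customer takes the compatible server that has been idle longest. The basic unknowns are the matching rates, that is, the fractions of the customers that belong to a given class and are served by a given pool. When the compatibility graph has cycles, conservation of flow does not determine them.

We study this system with renewal arrivals and general service and patience times as the number of servers grows. Adan, Boon and Weiss (2019), following Adan and Weiss (2014), conjectured that the matching rates approach those of a model without time, in which two infinite i.i.d.\ sequences of customers and servers are matched first-come first-served. They supported the conjecture by simulation and based staffing rules on it. We prove the conjecture, for every graph and in the quality driven, efficiency driven and critical regimes, when the service time distributions have densities and depend only on the pool. The conjecture was also stated for service times that depend on both class and pool. That case is not treated here.

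Talreja and Whitt (2008) posed the problem of finding the rates in an overloaded fluid model and solved it for special graphs. The infinite matching model is due to Caldentey, Kaplan and Weiss (2009), and its rates were found by Adan and Weiss (2012). With Poisson arrivals and exponential service the queue has a product form, obtained by Adan and Weiss (2014) for patient customers. Product forms with exponential patience are given by Gardner and Righter (2020) and Castro, Nazerzadeh and Yan (2020). The closest earlier result known to us is that of Zhan and Weiss (2018), who derived the many-server limit from the product form for the N-shaped graph, with Poisson arrivals, exponential service and no abandonment. No such formula is available under our assumptions.

Our starting point is instead the simultaneous distribution of the remaining loads of the servers. Swensen (1986, 2022) determined it for one pool of exponential servers with phase type arrivals and bounded waiting time. The second of these papers stresses that it carries information about groups of servers which the waiting time does not. This is the information needed here, because a customer goes to the compatible server with the least load. We show that an analogue of Swensen's density for several pools appears in the limit even though service is not exponential. The matching rates are probabilities under this density.

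Section 2 states the limit theorem for the loads. The matching rates and the case of bounded waiting time are the subject of Section 3. In Section 4 the limit theorem is deduced from four lemmas. The first, on the fluid scale, is proved in Appendix A, and the others in Appendix B. We write $x^-=\max(-x,0)$, and $e_j$ is the $j$th unit vector.

\section{Distribution of remaining loads}

In the $n$th system, customer $m$ arrives at time $t_m=(\xi_1+\cdots+\xi_m)/n$, where the $\xi_m$ are i.i.d.\ and positive with mean 1. A customer is of class $i\in\{1,\ldots,I\}$ with probability $\lambda_i>0$. It then has a patience time distributed as $\tau_i\in[0,\infty]$, and is lost if service has not started within that time. There are pools $j=1,\ldots,J$ with $c_j=c_j(n)$ servers. Class $i$ can be served by the pools in a nonempty set $S_i$, and every pool belongs to some $S_i$. The successive service times $\sigma_{j1},\sigma_{j2},\ldots$ in pool $j$ are i.i.d.\ with distribution function $G_j=1-\bar G_j$.

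The pairs of class and patience are i.i.d., and the arrival sequence, these pairs and the $J$ service sequences are independent. None of the distributions depends on $n$. The discipline is FCFS-ALIS, and the system starts empty at time 0.

\begin{Assumption}\label{ass}
\begin{itemize}
\item[i)] Each $G_j$ has a density $g_j$ and a finite mean $1/\mu_j$, and $c_j/n\to b_j\in(0,\infty)$.
\item[ii)] For every nonempty set $B$ of pools,
$\sum_{i:S_i\subset B}\lambda_i\Prob(\tau_i=\infty)<\sum_{j\in B}b_j\mu_j$.
\end{itemize}
\end{Assumption}

{\em Remark 1.} Part ii) holds automatically when patience times are finite, as they are in the conjecture. There is then no restriction on the load.\\

Define the signed load $V_s(t)$ of server $s$ by letting $t+V_s(t)$ be the time at which $s$ finishes the last of its customers among those who have arrived by time $t$. This time is taken to be 0 if there is no such customer. A positive $V_s$ is the remaining load, and a negative $V_s$ is minus the idle time. Let $X_j(t)$ be the least signed load in pool $j$.

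A customer never affects earlier ones, since a server takes it only when no earlier compatible customer is waiting. It therefore goes to the compatible server that is first to finish with the earlier customers, unless its patience runs out before that. Call abandonment option 0, and call the pools options $1,\ldots,J$. A customer of class $i$ with patience $\tau$ who arrives at time $t$ then takes
\begin{equation}\label{rule}
\text{the option } j\in S_i\cup\{0\} \text{ that minimizes } X_j(t-),\quad\text{where } X_0=\tau .
\end{equation}
Ties are resolved in the order $1,\ldots,J,0$. This equivalence with joining the least load is well known, see Adan, Boon and Weiss (2019).

The loads will be centered at a maximizer of the concave function
\[
\Psi(x)=\Phi(x)-\sum_{j=1}^J\Gamma_j(x_j),\qquad x\in\R^J,
\]
where
\[
\Phi(x)=\sum_i\lambda_i\E\Big(\tau_i\wedge\min_{j\in S_i}x_j\Big),\qquad
\Gamma_j(y)=\int_0^y\frac{b_j\mu_j}{1+\mu_js^-}\,ds .
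\]
A maximizer exists. Indeed $\Psi(x)=\Psi(x^+)+\Psi(-x^-)$. The second term tends to $-\infty$ as $\max_jx_j^-\to\infty$, because $\Gamma_j$ is logarithmic on the negative axis. With $B_s=\{j:x_j>s\}$ the first term equals
\[
\int_0^\infty\Big[\sum_{i:S_i\subset B_s}\lambda_i\Prob(\tau_i>s)-\sum_{j\in B_s}b_j\mu_j\Big]ds,
\]
which tends to $-\infty$ as $\max_jx_j\to\infty$ by Assumption \ref{ass} ii). Fix any maximizer $x^*$, which need not be unique, and put
\[
\beta_j=\Gamma_j'(x_j^*),\quad j=1,\ldots,J,\qquad \beta_0=1-\beta_1-\cdots-\beta_J .
\]

The {\em type} of a customer of class $i$ with patience $\tau$ is the pair $k=(i,R_k)$, where $R_k$ is the set of $j\in S_i\cup\{0\}$ that minimize $x_j^*$, with $x_0^*=\tau$. Thus a class splits into at most three types, according as $\tau$ is larger than, equal to or smaller than $\min_{j\in S_i}x_j^*$. Let $\alpha_k$ be the probability of type $k$, and discard types with $\alpha_k=0$.

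A {\em plan} is a nonnegative array indexed by types $k$ and options $j$, vanishing unless $j\in R_k$, with row sums $\alpha_k$ and column sums $\beta_j$. Plans exist by Lemma \ref{fluid} below. Option $j$ is {\em usable} for type $k$ if some plan has a positive $(k,j)$ entry, and $O_k$ denotes the set of these options. The usable pairs form a bipartite graph. A {\em group} is the set $C$ of options in one of its connected components, option 0 being left out if $\beta_0=0$. Decompositions of this kind are used by Adan and Weiss (2014) and Af\`eche, Caldentey and Gupta (2022).

For $B\subset C$ put
\[
s(B)=\sum_{j\in B}\beta_j-\sum_{k:O_k\subset B}\alpha_k .
\]
An average of plans is positive on all usable pairs. By connectedness,
\begin{equation}\label{crp}
s(C)=0,\qquad s(B)>0\quad\text{for }\emptyset\ne B\subsetneq C .
\end{equation}
This is the condition known as complete resource pooling.

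The magnified loads found by customer $m$ are
\[
U_{mj}=n\big(X_j(t_m-)-x_j^*\big),\quad j=1,\ldots,J,\qquad U_{m0}=0 .
\]
Let $\mathcal U_C$ be $\R^C$ with vectors that differ by a constant identified, and let $U_m^C\in\mathcal U_C$ be the restriction of $U_m$ to $C$. It will be compared with the Markov chain on $\mathcal U_C$ with steps
\begin{equation}\label{chain}
u\ \longmapsto\ u+\frac{\eta}{\beta_j}\,e_j+\xi\,e_0 .
\end{equation}
Here a type $k$ is drawn with probabilities $\alpha_k$, the variable $\eta$ is standard exponential, $\xi$ is distributed as $\xi_1$, and the three are independent. The option $j$ is the element of $O_k$ with the least $u_j$, with ties resolved as in (\ref{rule}). The term with $\eta$ is omitted if $O_k\not\subset C$ or $j=0$. The term with $\xi$ is omitted if $0\notin C$.

\begin{Theorem}\label{main}
Let Assumption \ref{ass} hold, and let $n\to\infty$ and $N/n\to\infty$ in any manner. Then the following holds for every group $C$.
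\begin{itemize}
\item[i)] The chain (\ref{chain}) has a unique stationary distribution $\pi_C$. The empirical distribution of $U_1^C,\ldots,U_N^C$ converges weakly to $\pi_C$, in probability.
\item[ii)] Let $O_k\subset C$. The fraction of the first $N$ customers who are of type $k$ and take option $j$ converges in probability to $0$ if $j\notin O_k$, and otherwise to
\begin{equation}\label{rate}
r_{kj}=\alpha_k\,\pi_C\Big\{u:\ u_j=\min_{l\in O_k}u_l\Big\}.
\end{equation}
\item[iii)] If $0\notin C$, or if the arrivals are Poisson, then $\pi_C$ has a density proportional to $\exp L(u)$, where
\begin{equation}\label{dens}
L(u)=\sum_{k:O_k\subset C}\alpha_k\min_{j\in O_k}u_j-\sum_{j\in C}\beta_ju_j .
\end{equation}
\end{itemize}
\end{Theorem}

{\em Remark 2.} The limits depend on the service time distributions only through their means. Since $N$ may grow arbitrarily fast, the theorem includes the case where the long-run fractions are formed first and $n\to\infty$ afterwards.\\

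The proof has three steps. In the first, an entropy inequality shows that on the fluid scale the completion rates of the pools cannot keep oscillating, and they are then identified as the $\beta_j$. In the second, service times are revealed only as far as rule (\ref{rule}) needs them. This shows that $U_m^C$ follows (\ref{chain}) up to errors with small average. In the third, (\ref{crp}) is used to show that such errors do not change the empirical distribution.\\

{\em Remark 3.} Take one pool, Poisson arrivals, exponential service and constant patience $\tau>0$. Integrating the density in Theorem 1 of Swensen (2022) over all loads but the least gives a multiple of $\exp(n(\tau\wedge x)-c\mu x)$ for $x>0$. In overload $x^*=\tau$, and the substitution $u=n(x-\tau)$ leads to $\exp(u\wedge0-b\mu u)$. This is (\ref{dens}) for $C=\{0,1\}$.

\section{Matching rates}

In the infinite matching model the customers form an i.i.d.\ sequence of types with probabilities proportional to $\alpha_k$. The servers form an independent i.i.d.\ sequence with probabilities proportional to $\beta_j$. Each customer in turn takes the earliest unmatched server with type in $O_k$. Adan and Weiss (2012) showed that the long-run frequencies of the pairs $(k,j)$ exist under (\ref{crp}). They expressed them by means of the weights
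\[
W(\omega)=\prod_{l=1}^{d-1}\frac1{s(\{j_1,\ldots,j_l\})}
\]
of the orderings $\omega=(j_1,\ldots,j_d)$ of the server types.

\begin{Theorem}\label{match}
In the setting of Theorem \ref{main}, suppose that no $\tau_i$ has an atom in $[0,\infty)$, or that the arrivals are Poisson. Then, for $j\in O_k\subset C$,
\begin{equation}\label{formula}
r_{kj}=\alpha_k\,\frac{\sum_\omega W(\omega)\,\mathbf 1\{j\text{ is the last element of }O_k\text{ in }\omega\}}{\sum_\omega W(\omega)},
\end{equation}
where $\omega$ runs through the orderings of $C$. The numbers $r_{kj}/\sum_{l\in C}\beta_l$ are the rates of the infinite matching model with server types $C$ and customer types $\{k:O_k\subset C\}$.
\end{Theorem}

{\em Proof.} If there are no atoms, a group containing 0 equals $\{0\}$, and for a group with one element the claim is trivial. In all other cases Theorem \ref{main} iii) applies. On the region $u_{j_1}\ge\cdots\ge u_{j_d}$, summation by parts gives
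\begin{equation}\label{gaps}
L(u)=-\sum_{l=1}^{d-1}s(\{j_1,\ldots,j_l\})\,(u_{j_l}-u_{j_{l+1}}).
\end{equation}
The probability of this region is therefore proportional to $W(\omega)$, and (\ref{formula}) follows from (\ref{rate}).

Now place the servers of the infinite matching model at the points of a Poisson process of rate $\sum_{l\in C}\beta_l$. Those of type $j$ then form independent Poisson processes of rates $\beta_j$. Let $u_j$ be the position of the first unmatched server of type $j$. A customer of type $k$ selects the $j\in O_k$ with the least $u_j$, and advances $u_j$ by a fresh exponential variable of rate $\beta_j$. This is the chain (\ref{chain}), with the steps of foreign types deleted and with 0, if present, treated as an ordinary pool. The latter change leaves $L$ as it is. Lemmas \ref{unique}--\ref{explicit} use only (\ref{crp}), so the empirical distribution of this chain also converges to the density proportional to $e^L$. The next customer's type is independent of $u$, so the matching frequencies are given by (\ref{rate}), normalized to sum to one. $\blacksquare$\\

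{\em Remark 4.} The existence of a plan characterizes the maximizers of $\Psi$. For if the types and the $\beta_j$ are formed at a point $x$ and a plan exists, then $\Phi(y)\le\Phi(x)+\sum_{j\ge1}\beta_j(y_j-x_j)$ for all $y$, and hence $\Psi(y)\le\Psi(x)$.

This gives the staffing rules of Adan, Boon and Weiss (2019). Let the patience times be finite with continuous distributions. Choose $w\in\R$ with $\alpha_i=\lambda_i\Prob(\tau_i>w)>0$ for all $i$. Choose $\beta_1,\ldots,\beta_J$ satisfying (\ref{crp}) with these $\alpha_i$ and the sets $S_i$, and put
\[
b_j=\beta_j(1/\mu_j+w^-).
\]
By Hall's theorem a plan exists at $x^*=(w,\ldots,w)$. Because the inequalities in (\ref{crp}) are strict, every compatible pair is usable and the pools form one group. By Theorem \ref{match} the rates are those of the infinite matching model on the full compatibility graph. The cases $w<0$, $w=0$ and $w>0$ are their quality driven, critical and efficiency driven designs.\\

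{\em Remark 5.} A bounded waiting time can treat equally patient classes very differently. Let the arrivals be Poisson, $\lambda_1=\lambda_2=1/2$, $S_1=\{1\}$, $S_2=\{1,2\}$ and $b_1\mu_1=b_2\mu_2=1/4$. Suppose first that both classes have the same finite continuous patience distribution, with median $w$. Then $x^*=(w,w)$ is a maximizer, each class loses half of its customers in the limit, and class 2 gets no share of pool 1.

If instead all customers have the constant patience $\tau$, then $x^*=(\tau,\tau)$ and $C=\{0,1,2\}$. Formula (\ref{formula}) gives
\[
r_{11}=\tfrac16,\quad r_{10}=\tfrac13,\quad r_{21}=\tfrac1{12},\quad r_{22}=\tfrac14,\quad r_{20}=\tfrac16 .
\]
The loss probabilities are now $2/3$ and $1/3$. For constant patience and other renewal arrivals Theorem \ref{main} still identifies the limit, but we have no closed form for $\pi_C$ when $0\in C$.

\section{Reduction to the recursion (\ref{chain})}

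Let $h_j=g_j/\bar G_j$ be the hazard rate, and let $s_{jq}$ be the time at which the $q$th service in pool $j$ starts. The completion intensity of the pool is
\[
\ell_j(t)=\sum_qh_j(t-s_{jq})\,\mathbf 1\{s_{jq}\le t<s_{jq}+\sigma_{jq}\}.
\]

\begin{lemma}\label{fluid}
Let Assumption \ref{ass} hold and let $n,T\to\infty$. Let $\theta$ be uniform on $[0,T]$ and independent of the system. Then
\begin{itemize}
\item[a)] the vectors $X(\theta)$ are tight;
\item[b)] plans exist, and the expected number of customers who arrive in $[0,T]$ and take an option that is not usable for their type is $o(nT)$;
\item[c)] $\E\int_0^T|\ell_j(t)-n\beta_j|\,dt=o(nT)$ for $j=1,\ldots,J$.
\end{itemize}
\end{lemma}

Both here and in Appendix A we use the {\em free times} $f_{j1}\le f_{j2}\le\cdots$ of pool $j$. They consist of $c_j$ zeros followed by the completion times. By (\ref{rule}) they are used in order. The $q$th customer assigned to the pool starts service at the later of its arrival time and $f_{jq}$. If $q$ customers have been assigned to the pool by time $t$, then
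\[
P_j(t):=t+X_j(t)=f_{j,q+1}.
\]
In particular $P_j$ is nondecreasing.\\

{\em Proof of Theorem \ref{main}.} If customer $m$ is the $q$th to be assigned to pool $j$, put $\Delta_m=n(f_{j,q+1}-f_{jq})$. Then
\begin{equation}\label{exact}
U_{m+1}=U_m+\Delta_me_j-\xi_{m+1}(e_1+\cdots+e_J).
\end{equation}
For a lost customer the term with $\Delta_m$ is absent.

We reveal the system one customer at a time. For customer $m$, first reveal its class and patience. These determine its type $k_m$, its option and its starting time. If it uses $f_{jq}$, next reveal $f_{j,q+1}$ and which service, if any, ends at that time. Finally reveal $\xi_{m+1}$. Let $\mathcal F_m$ contain what has been revealed at this stage, with $\mathcal F_0$ generated by $\xi_1$. Then $U_m$ is $\mathcal F_{m-1}$-measurable.

Given the revealed information, the unrevealed completion times of the assigned customers are independent. In pool $j$ each is a known starting time plus a variable with distribution $G_j$, conditioned on the sum exceeding the last revealed free time of the pool. This follows by induction. A new service starts no earlier than that free time, and revealing the minimum of independent variables together with its index leaves the others independent and conditioned to exceed it.

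Suppose that customer $m$ uses $f_{jq}$ with $q\ge c_j$. Then $f_{j,q+1}$ is the least of the unrevealed completion times in the pool. On $(f_{jq},f_{j,q+1})$ its hazard rate equals $\ell_j$, since no later customer starts service in the pool before $f_{j,q+1}$. Hence
\[
\eta_m=\int_{f_{jq}}^{f_{j,q+1}}\ell_j(t)\,dt
\]
is standard exponential given $\mathcal F_{m-1}$ and the class and patience of customer $m$. For lost customers, and for the $O(n)$ customers with $q<c_j$, let $\eta_m$ be an auxiliary independent standard exponential variable, included in $\mathcal F_m$. The triple $\zeta_m=(k_m,\eta_m,\xi_{m+1})$ is then independent of $\mathcal F_{m-1}$ and has the distribution used in (\ref{chain}).

Put $T=N/n$. With probability tending to one, $t_N\le2T$ and $P_j(2T)\le4T$. For if $P_j(2T)>4T$ then $X_j>T$ throughout $[2T,3T]$, and the probability of this tends to zero by Lemma \ref{fluid} a) with horizon $3T$. When the two bounds hold, summation over the customers $m\le N$ assigned to pool $j$ with $q\ge c_j$ gives
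\[
\sum_m|\beta_j\Delta_m-\eta_m|\le\int_0^{4T}|n\beta_j-\ell_j(t)|\,dt .
\]
This is $o_P(N)$ by Lemma \ref{fluid} c). The customers with $q<c_j$ have $\Delta_m=0$, and add $O_P(n)=o_P(N)$ to the sum.

If customer $m$ takes an option in $O_{k_m}$, it is the one that (\ref{chain}) prescribes at $U_m$. The reason is that $x_j^*$, with $x_0^*=\tau$, is constant on $O_{k_m}$. By Lemma \ref{fluid} b) only $o_P(N)$ of the first $N$ customers take other options. The sum of their $\eta_m$ is $o_P(N)$ by the Cauchy--Schwarz inequality. Finally, in $\mathcal U_C$ the last term of (\ref{exact}) equals $\xi_{m+1}e_0$ if $0\in C$, and vanishes otherwise.

Thus $U_{m+1}^C$ is obtained from $U_m^C$ by the step (\ref{chain}) driven by $\zeta_m$, plus an error $\varepsilon_m$ with $\sum_{m\le N}\|\varepsilon_m\|=o_P(N)$. Also $\|U_1^C\|=O_P(n)=o_P(N)$. Part i) now follows from Lemmas \ref{unique} and \ref{perturb}, and part iii) from Lemma \ref{explicit}.

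For part ii), recall that $k_m$ is independent of $\mathcal F_{m-1}$. By the law of large numbers for bounded martingale differences, the fraction in question differs by $o_P(1)$ from $\alpha_k$ times the empirical measure of the set of $u$ at which type $k$ selects $j$. The boundary of this set is $\pi_C$-null by Lemma \ref{unique}, so part i) gives (\ref{rate}). $\blacksquare$

\section{Appendices}
\appendix

\section{Stationary solutions of the fluid equations}

This appendix proves Lemma \ref{fluid}. It suffices to show that every sequence $n,T\to\infty$ has a subsequence along which the assertions hold.

Let $nA_j(t)$ count the customers who arrive by time $t$ and are assigned to pool $j$. Let $nK_j(t)$ count the service starts, and $nD_j(t)$ the free times, of that pool in $[0,t]$. Then
\begin{equation}\label{pre}
K_j=A_j\wedge D_j,\qquad D_j(P_j(t)-)\le A_j(t)\le D_j(P_j(t)),
\end{equation}
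and the number of busy servers in the pool is $c_j+n(K_j-D_j)$. Let $M$ be the measure that gives mass $1/n$ to the quadruple (arrival time, type, patience, option) of each customer.

The expected number of arrivals in $[0,T+O(1)]$ is $(1+o(1))nT$. Hence, for bounded $t$ and integrable $v\ge0$ with support bounded from below,
\begin{equation}\label{int}
\E\int v(\theta+t-s)\,dK_j(s)\le(1+o(1))\int v .
\end{equation}
Let $w\ge0$ vanish on the negative axis, with $\int w\bar G_j<\infty$. We claim that
\begin{equation}\label{mart}
\E\Big|\frac1n\sum_qw(\theta+t-s_{jq})\big[\mathbf 1\{\sigma_{jq}>\theta+t-s_{jq}\}-\bar G_j(\theta+t-s_{jq})\big]\Big|\to0 .
\end{equation}
The time $s_{jq}$ is determined by the customers' arrival times, classes and patience, the service sequences of the other pools, and $\sigma_{j1},\ldots,\sigma_{j,q-1}$. The terms of the sum are therefore martingale differences. For bounded $w$, (\ref{int}) bounds the second moment by $(1+o(1))n^{-1}\int w^2\bar G_j$. For any $w$ it bounds the first moment by $(2+o(1))\int w\bar G_j$. Truncation of $w$ gives (\ref{mart}), uniformly for bounded $t$.\\

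{\em The limit equations.} Move the time origin to $\theta$, and subtract $K_j(\theta)$ from $A_j$, $K_j$ and $D_j$. Nondecreasing functions with values in $[-\infty,\infty]$ form a compact space under convergence at continuity points. The measures $M$ are tight for vague convergence. Passing to a subsequence and using Skorokhod's representation, we may assume that $(A,K,D,P,M)$ converges almost surely.

From now on these letters denote the limit, with $X_j(t)=P_j(t)-t$, and a superscript $n$ marks the shifted quantities before the limit. A fixed time shift changes the law of $\theta$ by $O(1/T)$ in total variation. So $(dK,X,M)$ is stationary. By (\ref{int}), $dK_j$ has intensity at most 1. Thus $K_j$ is finite, and so is $D_j$ because $0\le D_j-K_j\le b_j$.

By the law of large numbers $M=dt\,M_t$, where $M_t$ is a probability measure under which type and patience have their given joint distribution. Rule (\ref{rule}) passes to the limit at continuity points of $P$. So, for almost every $t$, $M_t$ is concentrated on options $j\in S_i\cup\{0\}$ with
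\begin{equation}\label{limrule}
X_j(t)=\tau\wedge\min_{l\in S_i}X_l(t),\qquad X_0=\tau .
\end{equation}
Let $a_{ij}(t)$ be the $M_t$-probability of class $i$ and option $j$, and put $a_j=\sum_ia_{ij}\le1$. Either $A_j\equiv\infty$, or $A_j$ is Lipschitz with derivative $a_j$.

For $v=g_j$ and $v=\bar G_j\mathbf 1_{[0,\infty)}$, approximate $v$ in $L^1$ by continuous functions of compact support and use (\ref{int}). This shows that $v*dK_j^n\to v*dK_j$ locally in $L^1$, in probability. With $w=\mathbf 1_{[0,\infty)}$ in (\ref{mart}) we obtain
\begin{equation}\label{busy}
b_j+K_j(t)-D_j(t)=\int_{-\infty}^t\bar G_j(t-s)\,dK_j(s)
\end{equation}
for almost every $t$. Hence $D_j$ is absolutely continuous with derivative $d_j=g_j*dK_j$. Then $K_j=A_j\wedge D_j$ is absolutely continuous too. Writing $\kappa_j=K_j'$, we have
\begin{equation}\label{conv}
d_j=g_j*\kappa_j .
\end{equation}

Suppose that, before the limit, a server of a pool in $S_i$ is idle throughout an interval. Every class $i$ customer arriving in the interval takes a server that has been idle at least as long, and no server can be taken twice in this way. So there are at most $\sum_lc_l$ such arrivals. In the limit $X_j\ge-H$, where $H=\sum_lb_l/\min_i\lambda_i$. Put $p_j(t)=P_j(t)\wedge t$. This function is nondecreasing, and (\ref{pre}) and the continuity of $K_j$ and $D_j$ give
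\begin{equation}\label{point}
t-H\le p_j(t)\le t,\qquad K_j(t)=D_j(p_j(t)).
\end{equation}
On the set where $p_j(t)<t$ we have $K_j=A_j$. Hence $\kappa_j=a_j\le1$ almost everywhere on that set.\\

{\em The rates $\kappa_j$ are constant in time.} We use an entropy inequality. A relative entropy was used as a Lyapunov functional for one pool by Atar, Kang, Kaspi and Ramanan (2021), for hazard rates bounded away from zero and infinity. The point here is that the contribution of the routing between pools is bounded by the increment of a bounded function.

Let $\psi(x)=\log x$ for $0<x\le1$ and $\psi(x)=2-2x^{-1/2}$ for $x\ge1$. Put $\varphi(x)=x\psi(x)$ and $\varphi(0)=0$. Then $\varphi$ is strictly convex and $|\varphi(x)|\le1+2x$. Moreover
\begin{equation}\label{ineq}
\psi(x)-\psi(y)\le x/y-1,\qquad 0<x\le1,\ y>0 .
\end{equation}
For $y\le1$ this is the usual bound on the logarithm. For $y>1$ it is the sum of $\log x\le(x-1)/y$ and $-\psi(y)\le1/y-1$.

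By (\ref{point}) and continuity, $p_j$ maps the measure $dK_j$ on $[0,t]$ to the measure $dD_j$ on $[p_j(0),p_j(t)]$. So, for $dK_j$-almost every $s$, the function $D_j$ has the positive derivative $d_j(p_j(s))$ at $p_j(s)$, and
\[
\kappa_j(s)=d_j(p_j(s))\,p_j'(s).
\]
Here $p_j'$ is the pointwise derivative, and $p_j$ need not be continuous. Where $p_j(s)<s$ we can apply (\ref{ineq}) with $x=\kappa_j(s)$ and $y=d_j(p_j(s))$. Almost everywhere on the set where $p_j(s)=s$ we have $p_j'=1$, and then $x=y$. Integration with respect to $dK_j$ yields
\begin{equation}\label{ent}
\int_0^t\varphi(\kappa_j)\,ds\le\int_{p_j(0)}^{p_j(t)}\varphi(d_j)\,ds+\int_0^ta_j\,(p_j'-1)\,ds .
\end{equation}

Put $\bar p_i=\min_{j\in S_i}p_j$. Two monotone functions have the same derivative almost everywhere on the set where they agree. By (\ref{limrule}), therefore, $p_j'=\bar p_i'$ almost everywhere on $\{a_{ij}>0\}$. Where $\bar p_i(s)<s$, class $i$ does not abandon, so that $\sum_{j\ge1}a_{ij}=\lambda_i$. Almost everywhere else $\bar p_i'=1$. Consequently
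\[
\sum_{j=1}^J\int_0^ta_j(p_j'-1)\,ds=\sum_i\lambda_i\int_0^t(\bar p_i'-1)\,ds
\le\sum_i\lambda_i\big(\bar p_i(t)-\bar p_i(0)-t\big)\le H,
\]
where the first inequality holds because $\bar p_i$ is nondecreasing.

Sum (\ref{ent}) over $j$, take expectations, divide by $t$ and let $t\to\infty$. The intervals $[p_j(0),p_j(t)]$ and $[0,t]$ differ only within $[-H,0]\cup[t-H,t]$. Stationarity therefore gives
\[
\sum_j\E\int_0^1\varphi(\kappa_j)\,ds\le\sum_j\E\int_0^1\varphi(d_j)\,ds .
\]
By (\ref{conv}), Jensen's inequality and stationarity, the reverse inequality holds for each $j$. Thus Jensen's inequality is an equality. By strict convexity and Fubini's theorem, almost surely $\kappa_j(\cdot-s)=d_j$ almost everywhere, for $G_j$-almost every $s$. These $s$ form a set of positive Lebesgue measure, so their differences fill a neighborhood of 0. The differences are periods of $\kappa_j$. Hence $\kappa_j=d_j$ is a constant, which may still be random.\\

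{\em Identification of the limit.} By (\ref{busy}) and (\ref{point}),
\[
b_j-\kappa_j/\mu_j=D_j(t)-K_j(t)=\kappa_jX_j(t)^- .
\]
So $\kappa_j>0$. Together with (\ref{pre}) this gives
\begin{equation}\label{lin}
\kappa_j=\Gamma_j'(X_j(t)),\qquad \kappa_jX_j(t)=A_j(t)-D_j(t),
\end{equation}
where $\Gamma_j'(\infty)=b_j\mu_j$. Thus either $X_j\equiv\infty$, or $X_j$ is Lipschitz with $\kappa_jX_j'=a_j-\kappa_j$.

Let $B=\{j\ge1:X_j\equiv\infty\}$ and $\bar a_j=\int_0^1a_j\,dt$. Before the limit, the number of service starts in a pool since time 0 never exceeds the number of assignments. The scaled number of arrivals in $(\theta,\theta+1]$ is uniformly integrable. Averaging over $\theta$ and using Fatou's lemma, we get $\E\kappa_j\le\E\bar a_j$.

On $\{j\notin B\}$, the variable $\bar a_j-\kappa_j=\kappa_jX_j(1)-\kappa_jX_j(0)$ is a bounded difference of two finite variables with the same distribution. Its mean on this event is zero, as is seen by truncating both variables. Hence $\E\sum_{j\in B}(\bar a_j-\kappa_j)\ge0$. But by (\ref{limrule}), only customers with $S_i\subset B$ and $\tau=\infty$ go to the pools in $B$, and $\kappa_j=b_j\mu_j$ for $j\in B$. By Assumption \ref{ass} ii) the sum is negative unless $B$ is empty. So $B$ is empty almost surely. This proves a), and shows that $\E\bar a_j=\E\kappa_j$.

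Now let $Q(t)=\frac12\sum_{j\ge1}\kappa_j(X_j(t)-x_j^*)^2$. For almost every $t$,
\begin{align*}
-Q'={}&\sum_{j\ge1}(a_j-\kappa_j)(x_j^*-X_j)\\
={}&\big[\Psi(x^*)-\Psi(X)\big]+\Big[\Phi(X)+\sum_{j\ge1}a_j(x_j^*-X_j)-\Phi(x^*)\Big]\\
&+\sum_{j\ge1}\big[\Gamma_j(x_j^*)-\Gamma_j(X_j)-\kappa_j(x_j^*-X_j)\big].
\end{align*}
The first bracket is nonnegative. By (\ref{limrule}), the second is the $M_t$-mean of $x_j^*-\tau\wedge\min_{l\in S_i}x_l^*$, where $j$ is the option taken and $x_0^*=\tau$. It is therefore nonnegative, and it vanishes only if $j\in R_k$ with $M_t$-probability one. The remaining brackets are nonnegative by (\ref{lin}) and the convexity of $\Gamma_j$. Since $\Gamma_j$ is continuously differentiable, they vanish only if $\kappa_j=\beta_j$.

The process $Q$ is stationary and nonincreasing, hence constant, so all the brackets vanish. It follows that $\kappa_j=\beta_j$ and $\E\bar a_j=\beta_j$. The expected $M$-masses of the pairs $(k,j)$ during $[0,1]$ therefore form a plan. A plan vanishes on pairs that are not usable, and b) follows by uniform integrability.

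Finally, (\ref{mart}) with $w=h_j$ and the convergence $g_j*dK_j^n\to\beta_j$ show that $\ell_j(\theta)/n\to\beta_j$ in probability. The mean of $\int_0^T\ell_j\,dt$ is at most the expected number of assignments to pool $j$ in $[0,T]$. Hence $\limsup\E\ell_j(\theta)/n\le\E\bar a_j=\beta_j$. As $\ell_j\ge0$, the convergence also holds in $L^1$, which is c). $\blacksquare$

\section{Some lemmas}

Here $C$ is a set of options with positive $\beta_j$ that satisfies (\ref{crp}). We assume $|C|\ge2$, since otherwise $\mathcal U_C$ is a point. The increment in (\ref{chain}) depends on $u$ only through the ordering $\omega$ of its coordinates. We write it as $z(\omega,\zeta)$, where $\zeta=(k,\eta,\xi)$. A {\em tie rule} is any Markov kernel that selects an ordering consistent with $u$.

\begin{lemma}\label{unique}
There is at most one probability measure on $\mathcal U_C$ that is stationary for (\ref{chain}) under some tie rule. It is absolutely continuous, and is stationary under every tie rule.
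\end{lemma}

{\em Proof.} Lift a stationary version of the chain to $\R^C$. The coordinates are nondecreasing and the largest tends to infinity. The difference between the largest and the smallest has a fixed distribution, so almost surely every coordinate eventually moves. For a fixed finite sequence of choices in which every pool of $C$ occurs, the resulting state has a density, because of the exponential variables. There are finitely many sequences of each length. Hence the stationary distribution is absolutely continuous, ties have probability zero, and the tie rule plays no role.

Let $\gamma$ be the distribution under which the pool coordinates are independent exponentials with rates $\beta_j$, and $u_0=0$ if $0\in C$. Let $d$ be the number of pools in $C$. Start from a state without ties. If $0\in C$, suppose for the moment that $u_0$ is the largest coordinate. Define a level as $\max_ju_j$ if $0\notin C$, and otherwise as the value of $u_0$ after $d$ steps.

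With positive probability the next $d$ steps select the pools in increasing order of $u_j$ and carry each of them above this level. By lack of memory, the state then has conditional distribution $\gamma$. If $0\in C$, the states where $u_0$ is largest are reached with positive probability from everywhere, because the variables $\eta$ can be small while the variables $\xi$ add up.

Hence every stationary distribution dominates a positive multiple of $\gamma$. If there were two different ones, the positive and negative parts of their difference would give two mutually singular ones, which is impossible. $\blacksquare$

\begin{lemma}\label{perturb}
The stationary distribution $\pi_C$ exists. For each $N$, let $u_m$ be $\mathcal F_{m-1}$-measurable with ordering $\omega_m$. Let $\zeta_m$ be $\mathcal F_m$-measurable, independent of $\mathcal F_{m-1}$ and distributed as $\zeta$. Suppose that
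\[
u_{m+1}=u_m+z(\omega_m,\zeta_m)+\varepsilon_m,\qquad \|u_1\|+\sum_{m\le N}\|\varepsilon_m\|=o_P(N).
\]
Then the empirical distribution of $u_1,\ldots,u_N$ converges weakly to $\pi_C$, in probability.
\end{lemma}

{\em Proof.} Represent elements of $\mathcal U_C$ by vectors with $u_0=0$ if $0\in C$, and with $\sum_j\beta_ju_j=0$ otherwise. Use the inner product $\langle u,v\rangle=\sum_j\beta_ju_jv_j$. In both cases, for $\omega$ consistent with $u$,
\[
\langle u,\E z(\omega,\zeta)\rangle=L(u)\le-\delta\|u\|
\]
for some $\delta>0$, by (\ref{crp}) and (\ref{gaps}). Also $\|z(\omega,\zeta)\|\le Z$, where $Z$ is a constant multiple of $\eta+\xi$.

For a Lipschitz function $F$ put $\mathcal LF(u,\omega)=\E F(u+z(\omega,\zeta))-F(u)$. The law of large numbers for uniformly integrable martingale differences gives
\begin{equation}\label{avg}
\frac1N\sum_{m\le N}\mathcal LF(u_m,\omega_m)=\frac{F(u_{N+1})}N+o_P(1).
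\end{equation}
Take $F_R(u)=(R^2+\|u\|^2)^{1/2}$. Its gradient is $u/F_R(u)$, and its Hessian is bounded by $1/R$. So
\[
\mathcal LF_R(u,\omega)\le-\delta\|u\|/F_R(u)+\rho(R),\qquad \rho(R)=\E\min(2Z,Z^2/R),
\]
and $\rho(R)\to0$ as $R\to\infty$. Since $F_R\ge0$, (\ref{avg}) shows that the fraction of $m\le N$ with $\|u_m\|>R$ is at most $\sqrt2\rho(R)/\delta+o_P(1)$.

Every subsequence has a further subsequence along which the error terms vanish almost surely, for all integers $R$ and for a countable family of bounded Lipschitz functions $F$ that determines measures. Along it the empirical distributions of the pairs $(u_m,\omega_m)$ are almost surely tight. Let $\nu$ be a limit point. Consistency of $\omega$ with $u$ is a closed condition, so the conditional distribution of $\omega$ given $u$ under $\nu$ is a tie rule.

For bounded Lipschitz $F$ the function $\mathcal LF$ is bounded and continuous in $(u,\omega)$. So (\ref{avg}) gives $\int\mathcal LF\,d\nu=0$ for all $F$ in the family. The $u$-marginal of $\nu$ is therefore stationary under this tie rule. Applied to the chain itself, with $\varepsilon_m=0$, this proves existence. By Lemma \ref{unique} every limit point has $u$-marginal $\pi_C$, which proves the convergence. $\blacksquare$

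\begin{lemma}\label{explicit}
If $0\notin C$, or if $\xi$ is exponential, then $\pi_C$ has a density proportional to $f=e^L$.
\end{lemma}

{\em Proof.} By (\ref{crp}) and (\ref{gaps}), $f$ is bounded and integrable on $\mathcal U_C$. Let $\Lambda(u)$ be the first sum in (\ref{dens}). Away from ties, option $j$ is selected at $u$ with probability $\partial_j\Lambda(u)$. For a pool $j\in C$, the density of the mass that enters $u$ by a move of coordinate $j$ is
\begin{align*}
\int_0^\infty(f\,\partial_j\Lambda)(u-xe_j)\,\beta_je^{-\beta_jx}\,dx
&=\beta_je^{-\sum_l\beta_lu_l}\int_0^\infty(\partial_je^\Lambda)(u-xe_j)\,dx\\
&=\beta_jf(u),
\end{align*}
because $\Lambda(u-xe_j)\to-\infty$ as $x\to\infty$. After the term with $\eta$ in (\ref{chain}) has been added, the density is therefore
\[
f+\sum_{j\in C\setminus\{0\}}(\beta_j-\partial_j\Lambda)f=f-\sum_{j\in C\setminus\{0\}}\partial_jf .
\]
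Since $f$ is unchanged when a constant is added to $u$, we have $\sum_{j\in C}\partial_jf=0$. If $0\notin C$, the new density is $f$ and the step is complete. If $0\in C$ it is $f+\partial_0f$. Adding $\xi e_0$, with $\xi$ standard exponential, turns this into
\[
\int_0^\infty e^{-x}(f+\partial_0f)(u-xe_0)\,dx=f(u).
\]
So $f$ is stationary in both cases, and Lemma \ref{unique} identifies it. $\blacksquare$

\end{document}
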